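# Local convexity of smoothly bounded sets via sliding parabolas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C=\{\psi\le 0\}$, where $\psi$ is a $C^2$-smooth function on a real Banach space and $\nabla\psi\neq0$ on the boundary of $C$. Chieu, Yao and Yen proved that $C$ is locally convex if the limiting second-order subdifferential of its indicator function is positive semidefinite at every boundary point. They proved the converse in Hilbert spaces. We give a short proof that uses neither the implicit function theorem nor second-order subdifferential calculus. A chord leaving $C$ is bent into a parabola that touches the boundary from inside, and the one-variable second derivative test gives a contradiction. The converse is also proved directly, in every Banach space.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 52A05.

*Key words and phrases.* Second-order subdifferential, indicator function, smooth boundary, local convexity, maximum principle.

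## 1. Introduction

The limiting second-order subdifferential [9, Def. 1.118] is a substitute for the Hessian that makes sense for extended-real-valued functions. It applies in particular to the indicator function $\delta_C$ of a closed set $C$, so one can ask whether its positive semidefiniteness detects the local convexity of $C$.

Chieu, Yao and Yen [5] answered this question for sublevel sets of $C^2$-smooth functions with nonzero derivative on the boundary. Their argument has three parts.

- Positive semidefiniteness is translated into a condition on the tangential Hessian [5, Theorem 3.1]. This uses a formula from [12], which rests on the second-order chain rule [9, Theorem 1.127].
- Sufficiency for local convexity [5, Theorem 3.6] is proved by splitting the space, applying the implicit function theorem, identifying $C$ locally with an epigraph or a hypograph, and transferring the Hessian condition to the implicit function.
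- Necessity in Hilbert spaces [5, Proposition 3.4] is deduced from the maximal monotonicity of convex subdifferentials and a coderivative lemma from [3].

In $\mathbb R^n$, the relation between convexity and the tangential Hessian is classical. The graph argument appears in Herbig and McNeal [6, Sect. 4]. Krantz [8, Propositions 5 and 6] treats the positive definite case for bounded domains by a connectedness argument with touching segments, and reaches the semidefinite case by perturbing the domain. Bartolo, Caponio, Germinario and Sánchez [1] use a differential inequality, which works in Finsler manifolds but requires a $C^{2,1}$ boundary. Recently Phat and Rockafellar [10] characterized the local convexity of arbitrary closed subsets of $\mathbb R^n$ by a different condition, the variational convexity of $\delta_C$.

Our aim is an elementary proof of all three parts of the theorem of [5]. The main step, Proposition 3.2, leaves the set and its defining function unchanged and perturbs only the chord. No implicit function or approximating domain is constructed, and the step reduces to the intermediate value theorem and the second derivative test on $[0,1]$. The facts about $\partial^2\delta_C$ are checked from the definition.

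The devices involved are old. Touching the boundary at an interior maximum is the idea of [8, Proposition 5], and a related criterion with quadrics touching from inside is in Hörmander [7, Sect. 2.1]. Adding a quadratic term to make an inequality strict is standard in maximum principles and goes back to Schwarz's theorem on the second symmetric derivative. What we contribute is their combination into a short proof in Banach spaces, together with the removal of the Hilbert space assumption from the converse.

Sect. 2 fixes the notation, and Sect. 3 contains the theorem and its proof. We do not treat the other results of [5], namely the criteria for functions in [5, Sect. 4] and the conditions for $C^1$ and piecewise $C^2$ epigraphs that are deduced there from [2, 4].

## 2. Preliminaries

Throughout, $X\subset X^{**}$ is a real Banach space, $\psi:X\to\mathbb R$ is $C^2$-smooth, and
$$
C=\{x\in X:\psi(x)\le0\},\qquad \nabla\psi(x)\ne0\quad\text{for all }x\in\partial C. \tag{2.1}
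$$
Thus $\partial C$ consists exactly of the zeros of $\psi$ at which $\nabla\psi\neq0$. We regard $\nabla^2\psi(x)$ as an operator $X\to X^*$, so its adjoint maps $X^{**}$ into $X^*$.

The set $C$ is *locally convex around* $\bar x\in C$ if $C\cap B$ is convex for some open ball $B$ centered at $\bar x$. It is *locally convex* if this holds for all $\bar x\in C$. At interior points the condition is automatic.

We use the following notions from [9]. For a subset $\Omega$ of a Banach space, $y\in\Omega$ and $\varepsilon\ge0$, let
$$
\widehat N_\varepsilon(y;\Omega)=\Big\{y^*:\ \limsup_{y'\to y,\ y'\in\Omega}\frac{\langle y^*,y'-y\rangle}{\|y'-y\|}\le\varepsilon\Big\}.
$$
The *limiting normal cone* $N(y;\Omega)$ consists of the weak$^*$ limits $y^*$ of sequences $y_k^*\in\widehat N_{\varepsilon_k}(y_k;\Omega)$ with $y_k\to y$ in $\Omega$ and $\varepsilon_k\downarrow0$. The limiting subdifferential of the indicator function is $\partial\delta_C(x)=N(x;C)$. Denote its graph by $G\subset X\times X^*$. For $(x,v)\in G$ and $u\in X^{**}$, the *limiting second-order subdifferential* is
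$$
\partial^2\delta_C(x,v)(u)=\{z\in X^*:\ (z,-u)\in N((x,v);G)\}.
$$
It is *positive semidefinite* if $\langle u,z\rangle\ge0$ for all $u\in X^{**}$ and $z\in\partial^2\delta_C(x,v)(u)$.

A vector $d$ is *tangent* to $\Omega$ at $y$ if $y+t_jd_j\in\Omega$ for some $t_j\downarrow0$ and $d_j\to d$. In that case $\langle y^*,d\rangle\le\varepsilon\|d\|$ for every $y^*\in\widehat N_\varepsilon(y;\Omega)$. Since weak$^*$ convergent sequences are bounded, we obtain the following test for $y_k$ and $y^*$ as in the definition of $N(y;\Omega)$:

**(T)** *If $d_k\to d$ in norm and $d_k$ is tangent to $\Omega$ at $y_k$ for infinitely many $k$, then $\langle y^*,d\rangle\le0$.*

The next formula is standard.

**Lemma 2.1.** *One has $G=(C\times\{0\})\cup\{(x,\lambda\nabla\psi(x)):x\in\partial C,\ \lambda\ge0\}$.*

*Proof.* Clearly $N(x;C)=\{0\}$ at interior points. Let $x\in\partial C$ and $p=\nabla\psi(x)$. For $y\in C$, the inequality $\psi(y)\le\psi(x)$ gives $\langle p,y-x\rangle\le o(\|y-x\|)$. Hence $\mathbb R_+p\subset N(x;C)$.

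Conversely, if $\langle p,d\rangle<0$, then $\psi$ decreases in the direction $d$ near $x$, so $d$ is tangent to $C$ at all points of $C$ near $x$. By (T), each element of $N(x;C)$ is nonpositive on the half-space $\{d:\langle p,d\rangle<0\}$ and therefore lies in $\mathbb R_+p$. $\square$

## 3. Convexity of sets

Consider the following properties of a point $x\in\partial C$.

**(i)** $\partial^2\delta_C(x,v)$ is positive semidefinite for every $v\in\partial\delta_C(x)$.

**(ii)** $\langle u,\nabla^2\psi(x)^*u\rangle\ge0$ for every $u\in X^{**}$ with $\langle u,\nabla\psi(x)\rangle=0$.

**(iii)** $\langle\nabla^2\psi(x)h,h\rangle\ge0$ for every $h\in X$ with $\langle\nabla\psi(x),h\rangle=0$.

**Theorem 3.1.** *Let $X$ be a real Banach space, let $\psi$ be $C^2$-smooth, and let $C$ satisfy (2.1). Then (i), (ii) and (iii) are equivalent at each boundary point. The set $C$ is locally convex around $\bar x\in\partial C$ if and only if they hold at all boundary points near $\bar x$. In particular, $C$ is locally convex if and only if they hold at every boundary point.*

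This contains Theorems 3.1 and 3.6 and Propositions 3.2 and 3.4 of [5]. Subsection 3.1 proves that each of the three properties is sufficient for local convexity, which is [5, Theorem 3.6]. Subsection 3.2 proves the reverse implications.

### 3.1. Sufficient conditions

We begin with the main step.

**Proposition 3.2.** *If (iii) holds at all boundary points near $\bar x\in\partial C$, then $C$ is locally convex around $\bar x$.*

*Proof.* Choose $e\in X$ and an open ball $U$ centered at $\bar x$ such that $\langle\nabla\psi(\cdot),e\rangle>0$ on $U$ and (iii) holds on $U\cap\partial C$. Within $U$, the function $\psi$ strictly decreases in the direction $-e$. Scale $e$ so that $\bar x-2e\in U$. Then $\psi(\bar x-e)<0$, so there is an open ball $B\subset U$ centered at $\bar x$ with $B-2e\subset U$ and $\psi<0$ on $B-e$.

Suppose that $a,b\in C\cap B$ and $[a,b]\not\subset C$. For $s,t\in[0,1]$ put
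$$
\gamma_s(t)=(1-t)a+tb-s(2-t^2)e\in U,\qquad m(s)=\max_{0\le t\le1}\psi(\gamma_s(t)).
$$
The function $m$ is continuous and $m(0)>0$. Also $m(1)<0$, because $2-t^2\ge1$. Hence $m(s)=0$ for some $s\in(0,1)$.

At the endpoints $a-2se$ and $b-se$ of $\gamma_s$ we have $\psi<0$. So $\psi\circ\gamma_s$ attains its maximum $0$ at some $t\in(0,1)$, and $x=\gamma_s(t)$ lies in $U\cap\partial C$. With $h=\gamma_s'(t)$, the first and second derivative tests give
$$
\langle\nabla\psi(x),h\rangle=0,\qquad 
\langle\nabla^2\psi(x)h,h\rangle+2s\langle\nabla\psi(x),e\rangle\le0 .
$$
Since $2s\langle\nabla\psi(x),e\rangle>0$, this contradicts (iii). Thus $C\cap B$ is convex. $\square$

To pass from (i) to (iii), it suffices to exhibit one element of the second-order subdifferential. From now on, for a fixed $x\in\partial C$, we write $p=\nabla\psi(x)$ and $A=\nabla^2\psi(x)$, and we fix $e\in X$ with $\langle p,e\rangle=1$.

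**Proposition 3.3.** *At each $x\in\partial C$, (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii).*

*Proof.* Let $u\in X^{**}$ satisfy $\langle u,p\rangle=0$, and let $(y,v)\to(x,p)$ in $G$. By Lemma 2.1, eventually $v=\lambda\nabla\psi(y)$, and evaluation at $e$ shows that $\lambda\to1$. Therefore
$$
\langle u,v-p\rangle=\lambda\langle u,\nabla\psi(y)-p\rangle=\langle A^*u,y-x\rangle+o(\|y-x\|).
$$
It follows that $(A^*u,-u)\in\widehat N_0((x,p);G)$, so $A^*u\in\partial^2\delta_C(x,p)(u)$. Thus (i) gives $\langle u,A^*u\rangle\ge0$, which is (ii). Restricting (ii) to $u\in X$ gives (iii). $\square$

### 3.2. Necessary conditions

The first implication is the usual Taylor expansion argument; compare [8, Proposition 7].

**Proposition 3.4.** *If $B$ is an open ball and $C\cap B$ is convex, then (iii) holds at every $x\in B\cap\partial C$.*

*Proof.* Suppose that $\langle p,h\rangle=0$ and $\langle Ah,h\rangle<0$. Choose $0<\eta<-\frac12\langle Ah,h\rangle$. For small $t>0$,
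$$
\psi(x\pm th+\eta t^2e)=\big(\eta+\tfrac12\langle Ah,h\rangle\big)t^2+o(t^2)<0,
$$
whereas $\psi(x+\eta t^2e)=\eta t^2+o(t^2)>0$. So two points of $C\cap B$ have their midpoint outside $C$, a contradiction. $\square$

It remains to return from (iii) to (i).

**Proposition 3.5.** *At each $x\in\partial C$, (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i).*

*Proof.* (iii) $\Rightarrow$ (ii). If $X$ is reflexive, there is nothing to prove. In general, let $Qh=h-\langle p,h\rangle e$. The bounded symmetric form $(h,h')\mapsto\langle AQh,Qh'\rangle$ is nonnegative by (iii). Factoring out its null space and completing, we obtain a Hilbert space $H$ and a bounded operator $T:X\to H$ with $Q^*AQ=T^*T$. If $\langle u,p\rangle=0$, then $Q^{**}u=u$, and taking adjoints gives
$$
\langle u,A^*u\rangle=\langle u,T^*T^{**}u\rangle=\|T^{**}u\|^2\ge0 .
$$

(ii) $\Rightarrow$ (i). Let $z\in\partial^2\delta_C(x,v)(u)$, and let $(x_k,v_k)\to(x,v)$ be points of $G$ that generate the limiting normal $(z,-u)$. If infinitely many $x_k$ lie in $\operatorname{int}C$, then every $(d,0)$ is tangent to $G$ at the corresponding points, and (T) gives $z=0$. We may therefore assume that
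$$
x_k\in\partial C,\qquad v_k=\lambda_kp_k,\qquad p_k=\nabla\psi(x_k),\qquad \langle p_k,e\rangle>0,\qquad \lambda_k\to\lambda\ge0 .
$$

Given $h\in\ker p$, put $h_k=h-\frac{\langle p_k,h\rangle}{\langle p_k,e\rangle}e$. Then $h_k\in\ker p_k$ and $h_k\to h$. For each $\eta>0$ and all small $t>0$, the function $\psi$ has opposite signs at the points $x_k+t(h_k\pm\eta e)$, so it vanishes between them. Hence $h_k$ is tangent to $\partial C$ at $x_k$.

The differentiable map $y\mapsto(y,\lambda_k\nabla\psi(y))$ sends $\partial C$ into $G$, so $(h_k,\lambda_k\nabla^2\psi(x_k)h_k)$ is tangent to $G$ at $(x_k,v_k)$. By (T), $\langle z-\lambda A^*u,h\rangle\le0$ for all $h\in\ker p$. Consequently
$$
z=\lambda A^*u+\mu p\quad\text{for some }\mu\in\mathbb R .
$$

The vector $(0,p_k)$ is also tangent to $G$ at $(x_k,v_k)$, so $\langle u,p\rangle\ge0$ by (T). If $\langle u,p\rangle=0$, then $\langle u,z\rangle=\lambda\langle u,A^*u\rangle\ge0$ by (ii).

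Suppose that $\langle u,p\rangle>0$. Since $(0,-p_k)$ is tangent whenever $\lambda_k>0$, (T) forces $\lambda_k=0$ for all large $k$. Then $z=\mu p$ and $(-e,0)$ is tangent to $G$ at $(x_k,0)$, so (T) gives $\mu=\langle z,e\rangle\ge0$. Hence $\langle u,z\rangle=\mu\langle u,p\rangle\ge0$. $\square$

Propositions 3.2–3.5 together prove Theorem 3.1.

**Remark 3.6.** Subsection 3.1 does not use the continuity of $\nabla^2\psi$. The sufficiency of (i), (ii) or (iii) therefore persists when $\psi$ is $C^1$-smooth, satisfies (2.1), and is twice Fréchet differentiable at the points of $\partial C$.

### 3.3. Local convexity and convexity

As observed in [5], the word "locally" cannot be dropped. For $X=\mathbb R$ and $\psi(x)=1-x^2$, property (iii) holds trivially at both boundary points, yet $C$ is a union of two disjoint half-lines.

Schoenberg [11, Theorem 2] proved that a closed, connected, locally convex subset of a Hilbert space is convex. Combined with Theorem 3.1, this recovers the global criterion discussed in [5, Sect. 3.4]: in a Hilbert space, a set satisfying (2.1) with $C^2$-smooth $\psi$ is convex if and only if it is connected and (i) holds at every boundary point.
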